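\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\CAAR}{\mathrm{CAAR}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{Queue-Aware Routing for LLM Classification:\\ The Optimal Cost and the Price of Ignoring Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade of large language models (LLMs) on shared servers is a queueing network in which each job's route unfolds as its outputs are observed. Guo, Jasin, and Lin (2026) found the best policy that does not observe the queues, called congestion-aware adaptive routing (CAAR). We study the unrestricted problem, in which routing, stopping, and scheduling may depend on the whole system state. For every instance, we determine the optimal cost in excess of the fluid bound, up to one logarithmic factor and constants that depend only on the number of models $M$ and the depth limit $L$. The answer is given by a weighted width of the set of nearly optimal congestion prices. It requires no heavy-traffic limit, resource pooling, or nondegeneracy. A policy that switches among $2M$ fixed tree mixtures attains the bound. We then determine the worst-case value of queue information. Measured in units of the holding cost, the CAAR cost grows at most as a power of the optimal cost. The sharp exponent is $1$ if $L=1$, $M-1/2$ if $2\le L<M$, and $(M+1)/2$ if $L=M$. Thus ignoring queues costs a single-query router a factor of order at most $M$, but can cost a two-model cascade an unbounded factor.
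\end{abstract}

\section{Introduction}

An organization that hosts several LLMs must decide which models each job consults and when the evidence is sufficient. \citet{GJL} formulate this problem with misclassification penalties, query fees, and holding costs. Their CAAR policies react to a job's own outputs but never to the queues. This restriction gives a product-form network and a convex program. It leaves two questions open. How well can a router do when it also observes the system state? How much does CAAR lose?

The unrestricted problem must track the evidence collected by every unfinished job. The usual approach to such control problems fixes a network and takes a limit, and the answer depends on which limit is taken. Table~\ref{tab:lit} lists representative results. Cascades fit these limits poorly. A cheap screener may be orders of magnitude faster than an expert that sees only rare cases. Several routes may be almost tied, and several servers may be almost critical, each on its own scale. Constants that an asymptotic analysis treats as fixed can then dominate the cost.

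\begin{table}[ht]
\centering\footnotesize
\caption{Guarantees for State-Dependent Control.}\label{tab:lit}
\begin{tabularx}{\linewidth}{@{}XlX@{}}
\toprule
Study & System & Scope\\ \midrule
\citet{DaiLin} & Network & Heavy traffic with complete resource pooling\\
\citet{HuangNeely} & Network & Unique prices, locally polyhedral or smooth dual\\
\citet{KimRandhawa} & Single queue & Large-market limit\\
\citet{HuangGurvich} & Single queue & Bounds valid across regimes\\
This paper & Cascade network & Every instance, with constants depending only on $M,L$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.}
The first contribution is a formula for the optimal dynamic cost (Theorem~\ref{thm:main}). Let $S(g)$ be the set of price vectors within $g$ of optimality in the dual of the fluid linear program. With service rates $\mu_m$ and holding cost $h$, let $\Delta$ solve
\[
\Delta^2=h\max_{\theta,\theta'\in S(\Delta)}
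\frac{\sum_m\mu_m(\theta_m-\theta'_m)^2}{\max_m|\theta_m-\theta'_m|}.
\]
The optimal excess over the fluid cost, plus $h$, is at least $\Delta/(256L)$. It is at most $(2M)^{O(L)}\Delta$ times one logarithm, and this logarithm cannot be dropped. The constants do not depend on the rates, accuracies, fees, penalties, or number of job types. To our knowledge, no such instance-by-instance characterization was known for a class of networks with routing and admission decisions.

The second contribution is a policy that attains the upper bound. It monitors the signs of $M$ linear combinations of the outstanding workloads and uses them to choose among $2M$ precomputed tree mixtures. The better of this policy and CAAR is within a logarithmic factor of the optimal excess cost on every instance, for fixed $M$ and $L$ (Corollary~\ref{cor:approx}).

The third contribution is the sharp worst-case comparison between CAAR and dynamic control (Theorem~\ref{thm:power}). The loss is linear for single-query routers and polynomial for cascades, and we find the exponent for every $M$ and $L$. A cascade can trade many queries at a fast model for one query at a slow model. A dynamic policy uses this trade to store its backlog in a small number of jobs.

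\paragraph{Organization of the paper.}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:formula} states the cost formula, and Section~\ref{sec:policy} constructs the policy. Section~\ref{sec:compare} compares dynamic control with CAAR, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

\subsection{Information acquisition under congestion}
\citet{Alizamir} study queue-dependent stopping for one diagnostic server. \citet{GJL} treat several information sources without queue feedback. We use their model, their tree representation, and their formula for the CAAR cost.

\subsection{Dynamic control and static guarantees}
Workload formulations and resource pooling are central to heavy-traffic control \citep{KellyLaws,Harrison,DaiLin}, and recent work solves the resulting diffusion problems numerically \citep{Ata}. The idea of holding workload where it is cheapest comes from this literature. \citet{Meyn} obtains logarithmic optimality gaps for three specific networks.

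A second stream finds square-root and logarithmic trade-offs between cost and delay \citep{BerryGallager,Neely,KimRandhawa,QuVarma}. The closest work is \citet{HuangNeely}, who trace the two cases to the local shape of the dual function at a unique optimal price. Our formula uses an entire sublevel set of that function. This gives upper and lower bounds for every shape, including those with different scales in different directions.

Nonasymptotic guarantees for static rules are known for pricing one queue \citep{Bergquist} and for networks with adjustable server speeds \citep{Khanna}. Our comparison concerns networks with fixed capacities.

\subsection{Techniques used in the analysis}
The lower bound is an information relaxation in the sense of \citet{BSS}. Steering a queue by the sign of its deviation from a target follows \citet{Neely}, and the exponential drift estimate follows \citet{Hajek}. Charging whole routes to virtual queues and giving priority to jobs near their origin is due to \citet{SinhaModiano}, who build on the sample-path argument of \citet{Gamarnik} to prove stability. We need a quantitative version in which routes are unknown at arrival. We also steer along the axes of an ellipsoid fitted to $S(\Delta)$, which is analogous to full-matrix preconditioning in online learning \citep{Duchi}.

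\section{Model, Dynamic Policies, and Objective}\label{sec:model}

\subsection{Jobs, service, and signals}
Jobs of type $j\in[J]$ arrive in a Poisson stream of rate $\lambda_j$, and $\lambda:=\sum_j\lambda_j$. A job has a hidden label in $\{A,B\}$ and one potential output in $\{A,B\}$ for each model $m\in[M]$. Outputs are independent given the label. Priors and accuracies lie in $(0,1)$ and depend on the observed type. A job may query at most $L\le M$ distinct models, one at a time. A completed query costs $c_m>0$, a wrong classification costs $b_j>0$, and each job present costs $h>0$ per unit time. We call fees and penalties \emph{direct costs}.

Model $m$ is an exponential server of rate $\mu_m$. We represent it by a Poisson clock $P_m$ of that rate. A ring completes the query in service and is \emph{unused} if there is none. Arrival streams, clocks, and the data of different jobs are independent. The system starts empty.

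\subsection{Dynamic policies and CAAR}
A \emph{dynamic policy} may use all past arrivals, rings, and revealed outputs, together with independent randomization. It may hold, reorder, preempt, reroute, or classify jobs at any time. Observing unused rings gives no advantage, since a controller can simulate the clock of an idle server. Let $D(t)$ be the cumulative direct cost and $N(t)$ the number of jobs present. Define
\[
C(\pi):=\limsup_{H\to\infty}\frac1H\E\Big[D(H)+h\int_0^HN(t)\,dt\Big],
\qquad C^{\dyn}:=\inf_\pi C(\pi).
\]

A \emph{routing tree} $T\in\mathcal T_L$ specifies the next query or the final label after each output history, with at most $L$ queries. For type $j$, let $\omega_{jT}$ be its expected direct cost and $v_{jT}\in[0,1]^M$ its vector of visit probabilities. A \emph{mixture} $z$ assigns each type a distribution over trees. Its direct cost rate and load vector are
\[
\omega(z):=\sum_{j,T}\lambda_jz_{jT}\omega_{jT},\qquad
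\Lambda(z):=\sum_{j,T}\lambda_jz_{jT}v_{jT}.
\]
A CAAR policy uses one mixture and first-come-first-served (FCFS) servers. By \citet[Proposition 1 and Theorem 1]{GJL}, the best such policy costs
\begin{equation}\label{eq:caar}
C^{\CAAR}=\min_{z:\,\Lambda(z)<\mu}\Big\{\omega(z)+\sum_m\frac{h\Lambda_m(z)}{\mu_m-\Lambda_m(z)}\Big\}.
\end{equation}

\subsection{The fluid benchmark}
For $\Lambda\ge0$ and prices $\theta\ge0$, set
\[
f(\Lambda):=\min\{\omega(z):\Lambda(z)\le\Lambda\},\qquad
\Phi(\theta):=\sum_j\lambda_j\min_{T\in\mathcal T_L}\{\omega_{jT}+\theta\cdot v_{jT}\}.
\]
The function $\Phi$ is nonnegative, nondecreasing, and concave. It is at most $C_{\rm stop}$, the cost rate of classifying every job on arrival. The \emph{fluid cost} is $F:=f(\mu)$, and the suboptimality of a price vector is
\[
R(\theta):=F+\mu\cdot\theta-\Phi(\theta).
\]
Linear programming duality gives
\begin{equation}\label{eq:dual}
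f(\Lambda)=\max_{\theta\ge0}\{\Phi(\theta)-\theta\cdot\Lambda\}
=F+\max_{\theta\ge0}\{\theta\cdot(\mu-\Lambda)-R(\theta)\}.
\end{equation}
Hence $R$ is convex and nonnegative, and it vanishes at some $\theta^*$, which we fix. No policy costs less than $F$ (Proposition~\ref{prop:lower}). We measure excess costs by
\[
G^{\dyn}:=h+C^{\dyn}-F,\qquad G^{\CAAR}:=h+C^{\CAAR}-F.
\]
The added $h$ is the cost of holding one job. Corollary~\ref{cor:approx} removes it from the performance guarantee.

\section{Congestion Prices and the Optimal Dynamic Cost}\label{sec:formula}

\subsection{Two measures of the nearly optimal prices}
For $g>0$, let $S(g):=\{\theta\ge0:R(\theta)\le g\}$. This set is convex, and it is compact because $\Phi$ is bounded. With $Q(0):=0$, define
\[
Q(d):=\frac{\sum_m\mu_md_m^2}{\|d\|_\infty},\qquad
w(g):=\max_{\theta,\theta'\in S(g)}Q(\theta-\theta'),\qquad
w_0(g):=\max_{\theta\in S(g)}\mu\cdot\theta.
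\]
A price difference $d$ defines a workload in which a query at model $m$ has weight $d_m$. The numerator of $Q(d)$ is the variance rate of the service offered to this workload. The denominator measures, within a factor $L$, how much of it one job can hold.

\begin{lemma}[Cost scales]\label{lem:scale}
The functions $w$ and $w_0$ are continuous, nondecreasing, and at least $g$. The ratios $w(g)/g$ and $w_0(g)/g$ are nonincreasing. The equations
\[
\Delta^2=h\,w(\Delta),\qquad \Delta_0^2=h\,w_0(\Delta_0)
\]
have unique positive solutions. Both are at least $h$, and $\Delta\le2\Delta_0$. If $hw(g)\le ag^2$ with $a\ge1$, then $\Delta\le ag$. The same implication holds for $w_0$ and $\Delta_0$.
\end{lemma}

\subsection{The cost formula}
Write $\ell:=1+\log(G^{\CAAR}/h)$, which is at most $1+\log(1+C_{\rm stop}/h)$.

\begin{theorem}[Optimal cost of dynamic control]\label{thm:main}
For every instance,
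\[
\frac{\Delta}{256L}\ \le\ G^{\dyn}\ \le\ (2M)^{O(L)}\,\ell\,\Delta,
\]
where the constant in $O(L)$ is absolute.
\end{theorem}

The upper bound is Proposition~\ref{prop:upper} below. The lower bound follows from Lemma~\ref{lem:scale} and the next result.

\begin{proposition}[Two prices bound every policy]\label{prop:lower}
We have $C^{\dyn}\ge F$ and $hw(G^{\dyn})\le256L\,(G^{\dyn})^2$.
\end{proposition}

Two nearly optimal price vectors identify a workload whose fluctuations are expensive to correct. A policy must pay for the corrections or absorb the fluctuations in its queues. Theorem~\ref{thm:main} says that the worst single workload accounts for the whole excess cost, up to the stated factor. The corresponding formula for CAAR uses $w_0$.

\begin{proposition}[Optimal cost of CAAR]\label{prop:static}
For every $g>0$, $G^{\CAAR}\le g+Mh\,w_0(g)/g$. Moreover, $\Delta_0/2\le G^{\CAAR}\le(M+1)\Delta_0$.
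\end{proposition}

Queue information therefore helps in two ways. It replaces price levels by price differences. It also discounts the contribution $\mu_m|d_m|$ of model $m$ by $|d_m|/\|d\|_\infty$. The second effect drives Section~\ref{sec:compare}.

\subsection{Familiar regimes and the logarithmic factor}
With one model, $w(g)$ is $\mu$ times the length of $S(g)$. The shape of $R$ on $S(\Delta)$ then gives the known orders of magnitude. In heavy traffic, $R(\theta)=(\mu-\lambda)\theta$ and $\Delta=h\mu/(\mu-\lambda)$. At critical load with rejection cost $b$, $R$ vanishes on $[0,b]$ and $\Delta\asymp\sqrt{h\mu b}$ for $\mu b\ge h$. If $R(\theta)\asymp\mu(\theta-\theta^*)^2$, then $\Delta\asymp h^{2/3}\mu^{1/3}$, the order found by \citet{KimRandhawa}.

\begin{remark}[Both ends are attained]\label{rem:log}
In the heavy-traffic example, $\Delta_0=\Delta$, so $G^{\dyn}\asymp\Delta$. With one model, one type, and $\lambda=2\mu$, we have $G^{\dyn}\asymp\ell\Delta$ as $\mu\theta^*/h\to\infty$.
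\end{remark}

\section{A Queue-Aware Policy Built from Tree Mixtures}\label{sec:policy}

\subsection{Workload directions and target loads}
The set $\mathcal D:=S(\Delta)-S(\Delta)$ is a symmetric convex body. By John's theorem \citep{John}, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal D\subseteq\sqrt M\,\mathcal E$. Let $u_1,\dots,u_M$ be orthonormal principal directions of $\mathcal E$. Define
\[
K:=\frac\Delta h,\qquad
\nu_i:=\sum_m\mu_mu_{im}^2,\qquad
a_i:=\frac{\nu_i}{2\sqrt M K},\qquad
\delta:=\frac{\Delta}{2w_0(\Delta)}.
\]
For $i\in[M]$ and $\epsilon\in\{-1,1\}$, the \emph{target load} is $\Lambda^{i,\epsilon}:=(1-\delta)\mu-\epsilon a_iu_i$.

\begin{lemma}[Affordable targets]\label{lem:target}
Each target satisfies $0\le\Lambda^{i,\epsilon}\le\frac32\mu$. There is a mixture $z^{i,\epsilon}$ with
\[
\Lambda(z^{i,\epsilon})\le\Lambda^{i,\epsilon},\qquad
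\omega(z^{i,\epsilon})\le F+\Delta+\epsilon a_i\,u_i\cdot\theta^*.
\]
\end{lemma}

A target may exceed capacity, so these mixtures need not be stable on their own. The last term in the cost bound can be large, but it averages to zero under the policy below.

\subsection{The routing rule and its guarantee}
Let $\widehat P_m(t)$ count the queries completed at model $m$. Let $W_m(t)$ be the expected number of unfinished visits to $m$ by the jobs present, given their trees and observed outputs. The controller keeps counters $B_m$, initially zero, and the vector
\[
X(t):=W(t)-\big(P(t)-\widehat P(t)\big)+B(t)+\delta\mu t.
\]
Set $\epsilon_i(t)=1$ if $u_i\cdot X(t-)\ge0$, and $\epsilon_i(t)=-1$ otherwise. The policy $\pi^\circ$ has three rules.
\begin{enumerate}[label=\textbf{Rule \arabic*.},leftmargin=*]
\item An arriving job draws $i$ uniformly from $[M]$. It then draws a tree from $z^{i,\epsilon_i(t)}$ and follows that tree until it departs.
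\item Counter $B_m$ increases by one at the random intensity $\frac1M\sum_i\big[\Lambda_m^{i,\epsilon_i(t)}-\Lambda_m(z^{i,\epsilon_i(t)})\big]$. These increments create no work.
\item A free server takes a waiting job with the fewest completed queries. Service is never preempted.
\end{enumerate}

\begin{proposition}[Performance of the policy]\label{prop:upper}
Under $\pi^\circ$, the long-run direct cost rate is at most $F+\Delta$. The long-run mean number of jobs is at most $(2M)^{O(L)}\ell K$.
\end{proposition}

\begin{corollary}[A guarantee for every instance]\label{cor:approx}
We have
\[
\min\{C(\pi^\circ),C^{\CAAR}\}-F\le(2M)^{O(L)}\,\ell\,(C^{\dyn}-F).
\]
If $C^{\dyn}-F<h/2$, then $C^{\CAAR}-F\le2(C^{\dyn}-F)$.
\end{corollary}

The design uses the same computational tools as CAAR. The Bayesian recursion of \citet{GJL} evaluates $R$ and a subgradient, so it is a separation oracle for $S(g)$. Each $z^{i,\epsilon}$ solves a linear program whose columns are priced by that recursion. No optimization over queue states is needed.

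\section{Comparison with CAAR}\label{sec:compare}

The two formulas allow a comparison of total costs, with no fluid term subtracted. Define
\[
\kappa:=\begin{cases}1,&L=1,\\ M-\tfrac12,&2\le L<M,\\ (M+1)/2,&L=M.\end{cases}
\]

\begin{theorem}[The price of ignoring queues]\label{thm:power}
For each $M$ there is a constant $c_M^*$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every instance satisfies $C^{\CAAR}/h\le c_M^*\,(1+C^{\dyn}/h)^\kappa$. If $L=1$, then $C^{\CAAR}\le777M\,C^{\dyn}$.
\item For $2\le L\le M$ and all large $n$, there is an instance with $M$ job types and $h=1$ such that
\[
C^{\dyn}\le c_M^*\,n\log n,\qquad C^{\CAAR}\ge n^\kappa/c_M^*.
\]
\end{enumerate}
\end{theorem}

Part (ii) shows that the exponent cannot be lowered when $L\ge2$. For $L=1$, both the exponent and the order $M$ are sharp. Indeed, with identical models and large penalties, $M$ separate queues hold $M$ times as many jobs as a pooled queue in the heavy-traffic limit.

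The case $M=L=2$ shows the mechanism. Model 1 has a dedicated stream of rate one. A second type arrives at rate $1/n$ and needs the slow model 2, unless model 1 resolves it, which happens with probability $n^{-1/2}$. Screening this type thus trades $\sqrt n$ fast queries for one slow query. Let the spare capacity, counted in fast queries, be of order $n^{-3/2}$. CAAR then holds about $n^{3/2}$ jobs at model 1. A dynamic policy screens only when that queue is short. The same workload moves to model 2, where it occupies about $n$ jobs.

Each further model supports another trade. At full depth, each trade gains at most a factor of order $\sqrt n$, because a job can try a cheap route and fall back on another. A depth limit can forbid this fallback. Every trade after the first can then gain a factor $n$.

The gap is not an effect of FCFS service. Under a fixed mixture, the jobs whose routes include model $m$ form a Poisson stream, and their visits to $m$ end only at rings of $P_m$. Under any schedule, $N$ therefore dominates each of the $M/M/1$ queues in \eqref{eq:caar}. Scheduling alone saves at most a factor $M$.

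\section{Conclusion}\label{sec:conclusion}

The nearly optimal congestion prices determine the cost of running a cascade, with or without queue information. Their size gives the CAAR cost, and their weighted width gives the dynamic cost up to a logarithm. Queue information is most valuable when work can be traded between models with very different prices.

The proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:power}(i) do not use binary labels or conditional independence. They apply to any finite label and output sets with a known joint law. The lower bound does use exponential service. We have not optimized the constants, which are polynomial in $M$ only for fixed $L$. It remains open whether they can be made polynomial in both parameters, and whether a comparably simple policy can avoid the logarithm in Corollary~\ref{cor:approx}.

\begin{thebibliography}{99}\small
\bibitem[Alizamir et~al.(2013)]{Alizamir} Alizamir S, de V\'ericourt F, Sun P (2013) Diagnostic accuracy under congestion. \emph{Management Sci.} 59(1).
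\bibitem[Ata et~al.(2026)]{Ata} Ata B, Guang J, Harrison JM, Si N (2026) Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289.
\bibitem[Bergquist and Elmachtoub(2026)]{Bergquist} Bergquist J, Elmachtoub AN (2026) Static pricing guarantees for queueing systems. \emph{Stochastic Systems} 16(1).
\bibitem[Berry and Gallager(2002)]{BerryGallager} Berry RA, Gallager RG (2002) Communication over fading channels with delay constraints. \emph{IEEE Trans. Inform. Theory} 48(5).
\bibitem[Brown et~al.(2010)]{BSS} Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. \emph{Oper. Res.} 58(4).
\bibitem[Dai and Lin(2008)]{DaiLin} Dai JG, Lin W (2008) Asymptotic optimality of maximum pressure policies in stochastic processing networks. \emph{Ann. Appl. Probab.} 18(6).
\bibitem[Duchi et~al.(2011)]{Duchi} Duchi J, Hazan E, Singer Y (2011) Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12.
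\bibitem[Gamarnik(2003)]{Gamarnik} Gamarnik D (2003) Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks. \emph{SIAM J. Comput.} 32(2).
\bibitem[Guo et~al.(2026)]{GJL} Guo Y, Jasin S, Lin CA (2026) Congestion-aware adaptive routing for LLM classification. arXiv:2611.31001.
\bibitem[Hajek(1982)]{Hajek} Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14(3).
\bibitem[Harrison(2000)]{Harrison} Harrison JM (2000) Brownian models of open processing networks: Canonical representation of workload. \emph{Ann. Appl. Probab.} 10(1).
\bibitem[Huang and Gurvich(2018)]{HuangGurvich} Huang J, Gurvich I (2018) Beyond heavy-traffic regimes: Universal bounds and controls for the single-server queue. \emph{Oper. Res.} 66(4).
\bibitem[Huang and Neely(2011)]{HuangNeely} Huang L, Neely MJ (2011) Delay reduction via Lagrange multipliers in stochastic network optimization. \emph{IEEE Trans. Automat. Control} 56(4).
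\bibitem[John(1948)]{John} John F (1948) Extremum problems with inequalities as subsidiary conditions. \emph{Studies and Essays Presented to R. Courant}. Interscience.
\bibitem[Kelly and Laws(1993)]{KellyLaws} Kelly FP, Laws CN (1993) Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. \emph{Queueing Systems} 13.
\bibitem[Khanna(2026)]{Khanna} Khanna Y (2026) Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848.
\bibitem[Kim and Randhawa(2018)]{KimRandhawa} Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. \emph{Oper. Res.} 66(2).
\bibitem[Meyn(2005)]{Meyn} Meyn SP (2005) Dynamic safety-stocks for asymptotic optimality in stochastic networks. \emph{Queueing Systems} 50.
\bibitem[Murota(2003)]{Murota} Murota K (2003) \emph{Discrete Convex Analysis}. SIAM.
\bibitem[Neely(2007)]{Neely} Neely MJ (2007) Optimal energy and delay tradeoffs for multiuser wireless downlinks. \emph{IEEE Trans. Inform. Theory} 53(9).
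\bibitem[Qu and Varma(2026)]{QuVarma} Qu T, Varma SM (2026) Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.
\bibitem[Sinha and Modiano(2018)]{SinhaModiano} Sinha A, Modiano E (2018) Optimal control for generalized network-flow problems. \emph{IEEE/ACM Trans. Networking} 26(1).
\end{thebibliography}

\clearpage
\appendix
\section*{Online Appendix: Proofs}

We use the following \emph{factorization property}. Given everything observed by time $t$, the hidden data of different jobs are independent, and each job's data have their conditional law given that job's own outputs. This remains true after conditioning on the entire clocks and on the policy's randomization. To see this, fix the clocks, the arrivals, and the randomization. The actions are then functions of the revealed outputs. The event that a given observed path occurs is therefore an intersection of events, one for each job, that prescribe its revealed outputs.

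For a process $U$, we write $U(s,t]:=U(t)-U(s)$. The $m$th unit vector is $\bm e_m$.

\section{Proofs of Results in Section~\ref{sec:formula}}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Since $\Phi$ is nondecreasing,
\begin{equation}\label{eq:axis}
\theta^*+(g/\mu_m)\bm e_m\in S(g)\qquad\text{for every }m.
\end{equation}
Hence $w(g),w_0(g)\ge g$. Both functions are nondecreasing because the sets $S(g)$ are nested. For $0<t\le1$, convexity gives $(1-t)\theta^*+tS(g)\subseteq S(tg)$. Thus $w(tg)\ge tw(g)$ and $w_0(tg)\ge tw_0(g)$. The two monotonicity properties imply continuity.

The right side of $g=hw(g)/g$ is continuous, nonincreasing, and at least $h$. This equation therefore has a unique solution $\Delta\ge h$. Suppose $hw(g)\le ag^2$. Either $\Delta\le g$, or $\Delta=hw(\Delta)/\Delta\le hw(g)/g\le ag$. The same arguments apply to $w_0$. Finally, $Q(d)\le\sum_m\mu_m|d_m|$ gives $w\le2w_0$. Thus $hw(\Delta_0)\le2\Delta_0^2$ and $\Delta\le2\Delta_0$.
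\end{proof}

The monotonicity of the ratios also gives, for all $\theta\ge0$ and $\theta'\in S(g)$,
\begin{equation}\label{eq:extend}
Q(\theta-\theta')\le\frac{w(g)}g\max\{g,R(\theta)\},\qquad
\mu\cdot\theta\le\frac{w_0(g)}g\max\{g,R(\theta)\}.
\end{equation}

Define the \emph{value} of a job at prices $\theta$ as its least expected remaining cost, given its outputs, when a query to $m$ costs $c_m+\theta_m$ and waiting is free. Let $V_t(\theta)$ be the total value of the jobs present at time $t$. Stopping is always possible, and at most $L$ queries remain. With $\bar b:=\max_jb_j$, it follows that
\begin{equation}\label{eq:V}
0\le V_t(\theta)\le\bar bN(t),\qquad
|V_t(\theta)-V_t(\theta')|\le L\|\theta-\theta'\|_\infty N(t).
\end{equation}

\begin{lemma}[Prices may anticipate the clocks]\label{lem:price}
Let $\Theta\ge0$ be a function of the entire clocks that takes finitely many values. Under every dynamic policy, for $s<t$,
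\[
\E\big[D(s,t]+\Theta\cdot\widehat P(s,t]+V_t(\Theta)-V_s(\Theta)\big]\ge(t-s)\,\E\Phi(\Theta).
\]
\end{lemma}

\begin{proof}
Condition on the clocks, so that $\Theta=\theta$ is fixed. The process $D+\theta\cdot\widehat P+V(\theta)$ changes at three kinds of events. A classification adds a penalty and removes the job's value. A completed query adds $c_m+\theta_m$ and updates the job's value. In both cases, the action is chosen before the relevant label or output is seen. By the factorization property and the definition of the value as a minimum, the increment has nonnegative conditional mean. A type-$j$ arrival adds $\min_T\{\omega_{jT}+\theta\cdot v_{jT}\}$. Arrivals are independent of the clocks, so they contribute $(t-s)\Phi(\theta)$ in expectation. Each job causes at most $L+2$ bounded increments, which justifies summing the expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
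Fix $\pi$ with $C(\pi)<\infty$. We have $\E N(H)\le\lambda H$ and $\E N(t)\ge\E N(H)-\lambda(H-t)$ for $t\le H$. Hence $\int_0^H\E N(t)\,dt\ge(\E N(H))^2/(2\lambda)$, so $\E N(H)=O(\sqrt H)$. Lemma~\ref{lem:price} with $\Theta=\theta^*$, together with $\widehat P\le P$ and \eqref{eq:V}, now gives
\begin{equation}\label{eq:fluid}
\liminf_{H\to\infty}\E D(H)/H\ge\Phi(\theta^*)-\mu\cdot\theta^*=F.
\end{equation}
Set $g:=h+C(\pi)-F\ge h$. The upper limit of the average direct cost is at most $F+g$. By \eqref{eq:fluid}, the upper limit of the average of $\E N$ is at most $g/h$.

Choose $\theta,\theta'\in S(g)$ such that $d:=\theta-\theta'$ has $Q(d)=w(g)$. Define
\[
\sigma:=\frac{16L\|d\|_\infty g}{h},\qquad
\tau:=\frac{\sigma^2}{\sum_m\mu_md_m^2},\qquad
\xi:=d\cdot\big(\mu\tau-P(s,s+\tau]\big).
\]
The law of $\xi$ does not depend on $s$. It has mean zero and variance $\sigma^2$. Since $\sigma\ge\|d\|_\infty$,
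\[
\E\xi^4=3\sigma^4+\tau\sum_m\mu_md_m^4\le4\sigma^4.
\]
H\"older's inequality gives $\E|\xi|\ge(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}\ge\sigma/2$. Thus $\E\xi^+\ge\sigma/4$.

Take $\Theta:=\theta'+d\,\mathbf 1\{\xi>0\}\in S(g)$. Then
\[
\E\big[\tau\Phi(\Theta)-\Theta\cdot P(s,s+\tau]\big]
=\tau\,\E[F-R(\Theta)]+\E\xi^+\ge\tau(F-g)+\sigma/4.
\]
Lemma~\ref{lem:price} and \eqref{eq:V} yield
\[
\E D(s,s+\tau]\ge\tau(F-g)+\frac\sigma4
-\E[V_{s+\tau}(\theta')-V_s(\theta')]
-L\|d\|_\infty\E[N(s)+N(s+\tau)].
\]
Average over $s\in[0,H]$ and let $H\to\infty$. The value terms telescope and vanish, since $\E N(H)=O(\sqrt H)$. We obtain
\[
2\tau g\ge\sigma/4-2L\|d\|_\infty g/h=\sigma/8.
\]
Substituting $\tau=\sigma^2/(Q(d)\|d\|_\infty)$ gives $w(g)\le16g\sigma/\|d\|_\infty=256Lg^2/h$. Let $C(\pi)$ approach $C^{\dyn}$ and use the continuity of $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
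Let $t:=g/w_0(g)\in(0,1]$. By \eqref{eq:extend}, $t\mu\cdot\theta\le g+R(\theta)$. Thus \eqref{eq:dual} gives $f((1-t)\mu)\le F+g$. A mixture attaining this value has holding cost at most $Mh(1/t-1)$. This proves the first claim, and $g=\Delta_0$ gives $G^{\CAAR}\le(M+1)\Delta_0$.

For the lower bound, write $G:=G^{\CAAR}$ and let $\Lambda$ be the optimal load in \eqref{eq:caar}. The direct cost is at least $F$, so the holding cost is at most $G-h$. Hence $h\mu_m/(\mu_m-\Lambda_m)\le G$ for each $m$. For $\theta\in S(G)$, equation \eqref{eq:dual} gives
\[
F+G\ge f(\Lambda)\ge F+h\,\mu\cdot\theta/G-G.
\]
Therefore $hw_0(G)\le2G^2$, and Lemma~\ref{lem:scale} gives $\Delta_0\le2G$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:log}]
The first claim follows from Proposition~\ref{prop:static} and $G^{\dyn}\le G^{\CAAR}$. In the second example, $\theta^*$ is the net benefit of a query and $R(\theta)=\mu|\theta-\theta^*|$. Thus $\Delta\le2h$, $\Delta_0\asymp\sqrt{h\mu\theta^*}$, and $\ell\asymp\log(\mu\theta^*/h)$. By Lemma~\ref{lem:price}, the excess direct cost is at least $\theta^*$ times the rate of unused rings.

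Suppose $C(\pi)-F\le hn$ for an integer $n\ge1$. Then $N\le2n$ at least half of the time. Each arrival or ring is a ring with probability $1/3$, independently of the past. Starting from $N\le2n$, a run of $2n+1$ rings contains an unused one. Each ring belongs to at most $2n+1$ such runs. Unused rings therefore occur at rate at least $\frac32\mu\,3^{-2n-1}/(2n+1)\ge\frac12\mu\,27^{-n}$. Hence $2n\,27^n\ge\mu\theta^*/h$, so $n$ is at least a constant multiple of $\ell$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:policy}}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
By \eqref{eq:axis}, $\mathcal D$ contains $\pm(\Delta/\mu_m)\bm e_m$ and so has nonempty interior. Let $\sigma_i$ be the semiaxis of $\mathcal E$ along $u_i$. Since $\sigma_iu_i\in\mathcal D$ and $\|u_i\|_\infty\le1$,
\[
\sigma_i\nu_i\le Q(\sigma_iu_i)\le w(\Delta)=K\Delta.
\]
Every $d\in\mathcal D$ has $|u_i\cdot d|\le\sqrt M\sigma_i$, and therefore
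\begin{equation}\label{eq:polar}
a_i|u_i\cdot d|\le\Delta/2.
\end{equation}
Taking $d=(\Delta/\mu_m)\bm e_m$ gives $a_i|u_{im}|\le\mu_m/2$. Since $\delta\le1/2$, the bounds on the targets follow.

For any $\theta\ge0$, convexity of $R$ gives $(\theta-\theta^*)/\max\{1,R(\theta)/\Delta\}\in\mathcal D$. By \eqref{eq:polar} and \eqref{eq:extend}, both $a_i|u_i\cdot(\theta-\theta^*)|$ and $\delta\mu\cdot\theta$ are at most $\frac12\max\{\Delta,R(\theta)\}$. Hence
\[
\theta\cdot(\mu-\Lambda^{i,\epsilon})-R(\theta)\le\Delta+\epsilon a_i\,u_i\cdot\theta^*.
\]
Now apply \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For the analysis, sample each job's label and outputs at arrival. Together with its tree, they determine its visit vector $\chi\in\{0,1\}^M$, which has at most $L$ ones. Let $A(t)$ be the sum of these vectors over all arrivals by time $t$, and define
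\[
Y(t):=A(t)+B(t)-P(t)+\delta\mu t,\qquad Z(t):=\sum_i|u_i\cdot Y(t)|\ge\|Y(t)\|_\infty.
\]
If $\mathcal F_t$ is the controller's information, then $X(t)=\E[Y(t)\mid\mathcal F_t]$. Enlarge the filtration to include the hidden data of the jobs that have arrived. By Rules 1 and 2, the drift of $Y$ in this filtration is
\begin{equation}\label{eq:drift}
\frac1M\sum_i\Lambda^{i,\epsilon_i(t)}-(1-\delta)\mu=-\frac1M\sum_i\epsilon_i(t)a_iu_i.
\end{equation}
We first bound $Z$ in terms of $N$, then bound $N$ in terms of $Z$, and combine the two bounds.

Fix a horizon $H$. For a nonnegative process $U$ and $\beta>0$, write
\[
\av U\beta:=\frac1\beta\log\Big(\frac1H\int_0^H\E e^{\beta U(t)}dt\Big).
\]
This quantity is nondecreasing in $\beta$ and is at least the average of $\E U$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\av{U_1+\dots+U_r}{\beta/r}\le\av{U_1}\beta+\dots+\av{U_r}\beta.
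\end{equation}
Jump sizes and event rates are bounded, so all such quantities below are finite. Set
\[
\gamma:=\frac1{(4M)^{L+3}K},\qquad \beta_k:=\frac{\gamma}{M(4M)^k},\quad k=0,\dots,L.
\]
Since $K\ge1$ and $L\le M$,
\begin{equation}\label{eq:gamma}
\gamma\le\frac1{12LM^{3/2}K},\qquad \frac{\gamma^2L}2\le\beta_L,\qquad \gamma L^2M^{L+1}\le\frac12.
\end{equation}

\emph{Step 1: the workloads.}
Fix $i$, and write $y:=u_i\cdot Y$, $x:=u_i\cdot X$, and $\epsilon:=\epsilon_i$. The drift of $y$ is $-\epsilon a_i/M$, and its jumps have size at most $\sqrt L$. We have $(u_i\cdot\chi)^2\le L\sum_mu_{im}^2\chi_m$, and $A_m+B_m$ has intensity at most $\frac32\mu_m$. The squared jumps of $y$ therefore accumulate at rate at most $\frac32L\nu_i+\nu_i\le3L\nu_i$.

For $|r|\le\sqrt L$ we have $e^{\gamma|r|}\le2$, so Taylor's theorem gives
\[
\cosh\gamma(y+r)\le\cosh\gamma y+\gamma r\sinh\gamma y+\gamma^2r^2\cosh\gamma y.
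\]
By \eqref{eq:gamma}, $3L\nu_i\gamma^2\le\gamma a_i/(2M)$. Dynkin's formula then yields
\[
0\le\E\cosh\gamma y(H)-1\le\frac{\gamma a_i}M\int_0^H\E\Big[\tfrac12\cosh\gamma y-\epsilon\sinh\gamma y\Big]dt.
\]
Since $\epsilon\sinh\gamma y=\cosh\gamma y-e^{-\gamma\epsilon y}$, we obtain
\[
\int_0^H\E e^{\gamma|y|}dt\le2\int_0^H\E\cosh\gamma y\,dt\le4\int_0^H\E e^{-\gamma\epsilon y}dt.
\]
At each fixed time, $\epsilon x\ge0$ almost surely. Given $\mathcal F_t$, the difference $y-x$ is a sum of $N(t)$ independent centered variables, each confined to an interval of length $2\sqrt L$. Hoeffding's lemma gives
\[
\E[e^{-\gamma\epsilon y}\mid\mathcal F_t]\le\E[e^{-\gamma\epsilon(y-x)}\mid\mathcal F_t]\le e^{\gamma^2LN(t)/2}.
\]
Using \eqref{eq:gamma}, we get $\av{|y|}\gamma\le\gamma^{-1}\log4+\frac12\gamma L\av N{\beta_L}$. Summing over $i$ by \eqref{eq:holder} gives
\begin{equation}\label{eq:Z}
\av Z{\beta_0}\le\frac{\log4}{\beta_0}+\frac{\gamma LM}2\av N{\beta_L}.
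\end{equation}

\emph{Step 2: the physical queues.}
Let $N_m^k$ count the jobs at model $m$ that have completed fewer than $k$ queries. Put $N^k:=\sum_mN_m^k$, so that $N^0=0$ and $N^L=N$. Fix $m$, $t$, and $k\ge1$. Let $s$ be the last ring of $P_m$ in $(0,t]$ that leaves $N_m^k=0$, and let $s=0$ if there is none.

Every ring in $(s,t]$ leaves a job counted by $N_m^k$, and Rule 3 puts such a job into service. Thus all rings in $(s,t]$ except possibly the first complete a job counted by $N_m^k$. A job that joins this count during $(s,t]$ either arrived in that interval with $\chi_m=1$ or was counted by $N^{k-1}(s)$. A ring cannot increase $N^{k-1}$. With $N^{k-1}(0-)=Z(0-)=0$, it follows that
\begin{align*}
N_m^k(t)&\le N^{k-1}(s-)+A_m(s,t]-P_m(s,t]+1\\
&\le2+Z(t)+N^{k-1}(s-)+Z(s-)-\delta\mu_m(t-s).
\end{align*}
The second line uses the definition of $Y_m$, the monotonicity of $B_m$, and $Y_m(s)\ge Y_m(s-)-1$.

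Put $U:=N^{k-1}+Z$. Let $U_m^*(t)$ be the maximum of zero and the values $U(s-)-\delta\mu_m(t-s)$ over all rings $s\le t$ of $P_m$. We have shown that
\begin{equation}\label{eq:path}
N^k\le2M+\sum_m(Z+U_m^*).
\end{equation}
For $\beta>0$, bounding the maximum by a sum gives
\[
e^{\beta U_m^*(t)}\le1+\int_{(0,t]}e^{\beta U(s-)}e^{-\beta\delta\mu_m(t-s)}\,dP_m(s).
\]
Integrate over $t\in[0,H]$. The process $U(s-)$ is predictable, and $P_m$ has intensity $\mu_m$. Hence
\[
\int_0^H\E e^{\beta U_m^*}dt\le H+\frac1{\beta\delta}\int_0^H\E e^{\beta U}dt,
\quad\text{so}\quad
\av{U_m^*}\beta\le\av U\beta+\frac1\beta\log\Big(1+\frac1{\beta\delta}\Big).
\]
The service rate has canceled, which makes the estimate uniform over server speeds.

\emph{Step 3: combining the bounds.}
Let $n_k:=\av{N^k}{\beta_k}$, and take $\beta=2M\beta_k=\beta_{k-1}/2\ge\beta_L$. Apply \eqref{eq:holder} to the $2M$ random terms in \eqref{eq:path}, and then to the two terms of $U$. This gives
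\[
n_k\le M(n_{k-1}+\Gamma),\qquad
\Gamma:=2+2\av Z{\beta_0}+\frac1{\beta_L}\log\Big(1+\frac1{\beta_L\delta}\Big).
\]
Since $n_0=0$, we have $n_L\le LM^L\Gamma$. Substitute \eqref{eq:Z}. The coefficient of $n_L$ on the right is $\gamma L^2M^{L+1}\le1/2$, and $n_L$ is finite. Therefore
\[
n_L\le2LM^L\Big[2+\frac{2\log4}{\beta_0}+\frac1{\beta_L}\log\Big(1+\frac1{\beta_L\delta}\Big)\Big].
\]
Here $1/\beta_0\le1/\beta_L=M(4M)^{2L+3}K$. By Lemma~\ref{lem:scale} and Proposition~\ref{prop:static},
\[
\frac K\delta=\frac{2w_0(\Delta)}h\le\frac{2w_0(2\Delta_0)}h\le\frac{4\Delta_0^2}{h^2}\le16\Big(\frac{G^{\CAAR}}h\Big)^2.
\]
Thus $n_L\le(2M)^{O(L)}\ell K$ for every $H$. This proves the bound on the number of jobs.

\emph{Step 4: direct costs.}
Charge each job its entire direct cost on arrival. Lemma~\ref{lem:target} and \eqref{eq:drift} give
\[
\E D(H)\le H(F+\Delta)-\theta^*\cdot\E Y(H).
\]
The function $t\mapsto\E Y(t)$ is Lipschitz and vanishes at zero. By \eqref{eq:Z} and Step 3, $\int_0^H\|\E Y(t)\|_\infty dt=O(H)$. Together these facts give $\|\E Y(H)\|_\infty=O(\sqrt H)$. Dividing by $H$ completes the proof, and with it the proof of Theorem~\ref{thm:main}.
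\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
If $C^{\dyn}-F\ge h/2$, then $\Delta\le256LG^{\dyn}\le768L(C^{\dyn}-F)$. Proposition~\ref{prop:upper} gives the claim.

Otherwise, take any $\pi$ with $C(\pi)-F\le h/2$. Along a sequence of horizons, let the average direct cost, completion rates, and number of jobs converge to $\bar D$, $\bar\Lambda$, and $\bar N$. Lemma~\ref{lem:price} gives $\bar D+\theta\cdot\bar\Lambda\ge\Phi(\theta)$ for all $\theta\ge0$. Thus $f(\bar\Lambda)\le\bar D$ by \eqref{eq:dual}. Each job occupies at most one server, and $\bar D\ge F$, so $\sum_m\bar\Lambda_m/\mu_m\le\bar N\le1/2$. Equation \eqref{eq:caar} now gives
\[
C^{\CAAR}-F\le\bar D-F+2h\bar N\le2(C(\pi)-F).
\]
Take the infimum over $\pi$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:compare}}

In this section, the constants implied by $\lesssim$ depend only on $M$.

\begin{proof}[Proof of Theorem~\ref{thm:power}(i)]
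Set $g:=h+C^{\dyn}$ and, in this proof, $K:=256Lg/h$. Then $g\ge F\ge R(0)$, so $0\in S(g)$. Also $g\ge G^{\dyn}$, so Proposition~\ref{prop:lower} and Lemma~\ref{lem:scale} give $w(g)/g\le K$. By \eqref{eq:extend},
\begin{equation}\label{eq:QK}
Q(\theta-\theta')\le K\max\{g,R(\theta)\}\qquad\text{for }\theta\ge0,\ \theta'\in S(g).
\end{equation}

\emph{One query.}
Let $L=1$. For a scalar $t\ge0$, we claim that
\[
\Phi(\theta\wedge t)+\Phi((\theta-t)^+)\ge\Phi(\theta)+\Phi(0),
\]
a form of translation supermodularity \citep{Murota}. For a given type, let models $m$ and $m'$ be optimal in the two terms on the left, treating stopping as a model with price zero. Then $(\theta_m\wedge t)+(\theta_{m'}-t)^+\ge\min\{\theta_m,\theta_{m'}\}$. Use the tree with the smaller price at $\theta$ and the other tree at $0$. This proves the claim.

It follows that $R(\theta\wedge t)+R((\theta-t)^+)\le R(\theta)+R(0)$. Cutting at successive coordinate values writes $\theta$ as a sum of at most $M$ layers $\theta^{(r)}$ with $\sum_rR(\theta^{(r)})\le R(\theta)+Mg$. Each layer is constant on its support, so $Q(\theta^{(r)})=\mu\cdot\theta^{(r)}$. Applying \eqref{eq:QK} with $\theta'=0$ to each layer gives $\mu\cdot\theta\le K(R(\theta)+2Mg)$. By \eqref{eq:dual}, $f((1-1/K)\mu)\le F+2Mg$. Therefore
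\[
C^{\CAAR}\le F+2Mg+MhK\le259Mg.
\]
If $C^{\dyn}\ge h/2$, then $g\le3C^{\dyn}$. Otherwise, Corollary~\ref{cor:approx} gives $C^{\CAAR}\le2C^{\dyn}$.

\emph{Cascades.}
Let $L\ge2$. Proposition~\ref{prop:static} gives $C^{\CAAR}\le2g+Mhw_0(g)/g$. It suffices to prove $\mu\cdot\theta\lesssim K^\kappa g$ for $\theta\in S(g)$. Relabel the models so that $\theta_1\le\dots\le\theta_M$. Write $\theta=\theta^{\le k}+\theta^{>k}$, where the two parts keep the indicated coordinates, and set $r_k:=Q(\theta^{\le k})$. Then
\begin{equation}\label{eq:r}
r_k\theta_k=\sum_{i\le k}\mu_i\theta_i^2,\qquad \mu_k\theta_k\le r_k.
\end{equation}
Since $\Phi\ge0$, we have $R(\theta^{>k})\le g+\sum_{m>k}r_m$. Applying \eqref{eq:QK} to the pair $\theta^{>k},\theta$ gives
\begin{equation}\label{eq:strong}
r_k\le K\Big(g+\sum_{m>k}r_m\Big).
\end{equation}

We improve this bound when $k<M$ and either $k=1$ or $L=M$. We may assume $\theta_k>0$. Put $t:=\theta_1+\dots+\theta_k\le M\theta_k$ and $\tilde\theta:=(\theta_1,\dots,\theta_k,t,\dots,t)$. We claim that
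\begin{equation}\label{eq:hybrid}
\Phi(\theta)\le\Phi(\tilde\theta)+\Phi(\theta^{>k}).
\end{equation}
For a given type, let $T$ and $T'$ be optimal trees at $\tilde\theta$ and $\theta^{>k}$.

Suppose $L=M$. Follow $T$ until it stops or first asks for a model above $k$. In the latter case, skip that query and run $T'$ from its root, reusing known outputs. The price $t$ of the skipped query covers all later prices of models $1,\dots,k$. On every realization, the new tree costs at most the sum of the two original costs.

Suppose instead that $k=1$. If $T$ stops at its root, use $T$. Otherwise, $T$ costs at least $\theta_1$, which covers the increase in the cost of $T'$ when the prices change to $\theta$. This proves \eqref{eq:hybrid} in both cases.

Combining \eqref{eq:hybrid} with $\Phi(\theta^{>k})\le F+\mu\cdot\theta^{>k}$ gives $R(\tilde\theta)\le2g+t\sum_{m>k}\mu_m$. Also $Q(\tilde\theta)\ge r_k\theta_k/t\ge r_k/M$. By \eqref{eq:QK} with $\theta'=0$,
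\[
r_k\le2MKg+M^2K\sum_{m>k}\theta_k\mu_m.
\]
For $m>k$, \eqref{eq:r} gives $r_k\theta_k\mu_m\le r_m\theta_m\mu_m\le r_m^2$. Multiply the last display by $r_k$ and solve the quadratic inequality to obtain
\begin{equation}\label{eq:weak}
r_k\le2MKg+M\sqrt K\sum_{m>k}r_m.
\end{equation}

By \eqref{eq:strong}, $r_M\le Kg$. If $L=M$, backward induction with \eqref{eq:weak} gives $r_k\lesssim K^{1+(M-k)/2}g$. If $L<M$, \eqref{eq:strong} gives $r_k\lesssim K^{M-k+1}g$ for $k\ge2$, and then \eqref{eq:weak} gives $r_1\lesssim K^{M-1/2}g$. In both cases, $\mu\cdot\theta\le\sum_kr_k\lesssim K^\kappa g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(ii)]
\emph{Step 1: idealized types.}
An idealized type consists of a \emph{panel} of $k$ models, where $1\le k\le L$, and a disjoint set of \emph{screeners} with pass probabilities $p_i\in(0,1)$. A \emph{plan} lists at most $L-k$ screeners followed by one panel member. Its load at a listed model is the product of the earlier pass probabilities. For a collection of such types, put
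\[
\Phi^\circ(\theta):=\sum_j\lambda_j\min\{\theta\cdot v:\ v\text{ is the load of a plan for type }j\}.
\]
We claim that, for any $\eta>0$ and any fixed $\theta^\circ\ge0$, there are types in the model of Section~\ref{sec:model} with the same arrival rates and
\begin{equation}\label{eq:real}
\Phi(\theta)\le\Phi^\circ(\theta)+\eta\Big(1+\sum_m\theta_m\Big)\ \text{ for all }\theta\ge0,\qquad
\Phi(\theta^\circ)\ge\Phi^\circ(\theta^\circ)-\eta.
\end{equation}

First allow boundary accuracies and zero fees. Give label $A$ a small prior $\rho$. Screeners and panel members always output $A$ under label $A$. Under label $B$, screener $i$ outputs $A$ with probability $p_i$, and each panel member does so with a small probability $p_0$. All other models output fair coins. Set the penalty to $p_0^{1/2-k}$.

To implement a plan, append the other panel members. Choose $B$ at the first output $B$, and choose $A$ if there is none. The expected penalty is at most $p_0^{1/2}$, and each load exceeds the plan's load by at most $\rho+p_0$.

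Conversely, queries to the other models only randomize, so some optimal tree avoids them. Consider its path on which every output is $A$. If this path misses a panel member, the expected penalty is at least $p_0^{-1/2}\min\{\rho,(1-\rho)\prod_ip_i\}$, where the product is over the screeners. Otherwise, the tree's loads dominate those of a plan.

Choosing first $\rho$ and then $p_0$ small enough gives \eqref{eq:real} with $\eta/2$ in place of $\eta$. There are finitely many trees, and their costs and loads are continuous in the parameters. A small perturbation therefore makes all accuracies interior and all fees positive while preserving \eqref{eq:real}.

\emph{Step 2: linking consecutive models.}
Define reference prices by $\psi_1:=1$ and
\[
\psi_{m+1}:=\begin{cases}\sqrt n\,\psi_m,&m=1\text{ or }L=M,\\ n\,\psi_m,&\text{otherwise.}\end{cases}
\]
Then $n\psi_M=n^\kappa$. For each $m<M$, we construct a type with rate $\lambda_m$ and two plans $v^m,\tilde v^m$ that have the following properties for large $n$.
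\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Both plans are cheapest at prices $\psi$.
\item $\lambda_m\max\{v_i^m,\tilde v_i^m\}\le M\psi_i^{-2}$ for every $i$.
\item The numbers $\alpha_i^m:=n\psi_m\lambda_m\psi_i(v_i^m-\tilde v_i^m)$ sum to zero and vanish for $i>m+1$. Moreover, $|\alpha_i^m|\le1$ for $i\le m$, and $\alpha_{m+1}^m\le-1/2$.
\end{enumerate}

Suppose $\psi_{m+1}=\sqrt n\,\psi_m$. Take the panel $\{m+1\}$, the screener $m$ with pass probability $1-n^{-1/2}$, and $\lambda_m=\psi_{m+1}^{-2}$. The only plans are $(m,m+1)$ and $(m+1)$, and both cost $\psi_{m+1}$. They satisfy (a)--(c), with $\alpha_m^m=1$ and $\alpha_{m+1}^m=-1$.

Otherwise, $m\ge2$ and $L<M$. Put $r:=\min\{L-1,m-1\}$ and $m_0:=m-r+1\ge2$. Take the panel $\{m+1,\dots,m+L-r\}$, which lies in $[M]$. The screeners are $m_0,\dots,m$, with pass probability $1/n$, and model 1, with pass probability $\beta/n$. Here $\beta$ solves
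\[
1/\psi_{m_0}+(r-1)\beta/n+\beta=r+1.
\]
Thus $\beta\le r+1$, and $\beta\to r+1$ as $n\to\infty$. A plan can use at most $r$ of the $r+1$ screeners.

At prices $\psi$, a cheapest plan ends with model $m+1$. By adjacent interchange, it orders its screeners by increasing $\psi_i/(1-p_i)$, which is index order for large $n$. Measure costs in units of $\psi_{m_0}$. There are four cases.
\begin{itemize}[leftmargin=*]
\item The plan $v^m$ omits only screener 1. Each of its $r+1$ stages costs $1$.
\item The plan $\tilde v^m$ omits only screener $m$. Model 1 costs $1/\psi_{m_0}$, each of $m_0,\dots,m-1$ costs $\beta/n$, and model $m+1$ costs $\beta$. The total is $r+1$.
\item A plan that omits only one of $m_0,\dots,m-1$ pays $\beta$ at each of $m$ and $m+1$. Its total exceeds $r+1$.
\item A plan that omits two or more screeners pays at least $n$ at model $m+1$.
\end{itemize}
This proves (a). Set $\lambda_m:=1/(n\psi_m\psi_{m_0})$. Then $\alpha_i^m$ is the difference between the two plans' stage costs at model $i$, which gives (c). The load rate at model $i\le m+1$ is its stage cost divided by $n\psi_m\psi_i\ge\psi_i^2$, which gives (b).

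\emph{Step 3: the instance.}
Add one type of rate one, with panel $\{1\}$ and no screeners. Define
\[
\Lambda^\circ:=\bm e_1+\sum_{m<M}\lambda_m\frac{v^m+\tilde v^m}2,\qquad
\zeta_m:=\frac1{n^\kappa\psi_m},\qquad \mu:=\Lambda^\circ+\zeta.
\]
Then $\mu_1\ge1$, and (b) gives $\mu_m\lesssim\psi_m^{-2}$. By (a), $\Phi^\circ(t\psi)=t\psi\cdot\Lambda^\circ$ for $t\ge0$. Apply \eqref{eq:real} with $\theta^\circ:=n^{2\kappa}\psi$ and $\eta:=\frac12\min_m\zeta_m\le1$.

Write $y_m:=\theta_m/\psi_m$. The minimum of two numbers is their mean minus half their absolute difference. Hence \eqref{eq:real} gives
\begin{equation}\label{eq:Rlow}
\mu\cdot\theta-\Phi(\theta)\ge-1+\frac{\sum_my_m}{2n^\kappa}+\sum_{m<M}\frac{|\alpha^m\cdot y|}{2n\psi_m}.
\end{equation}
By \eqref{eq:dual}, $0\le F\le1$. In particular, $R(\theta)$ is at least the right side of \eqref{eq:Rlow}.

\emph{Step 4: the CAAR cost.}
We have $R(\theta^\circ)\le F+\zeta\cdot\theta^\circ+\eta\le3Mn^\kappa$ and $\mu\cdot\theta^\circ\ge n^{2\kappa}$. If $\Delta_0\le3Mn^\kappa$, Lemma~\ref{lem:scale} gives
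\[
\Delta_0=\frac{w_0(\Delta_0)}{\Delta_0}\ge\frac{w_0(3Mn^\kappa)}{3Mn^\kappa}\ge\frac{n^\kappa}{3M}.
\]
Thus $\Delta_0\ge n^\kappa/(3M)$ in either case. For $\theta\in S(1)$, \eqref{eq:Rlow} gives $\mu\cdot\theta\lesssim\sum_my_m\le4n^\kappa$, so $\Delta_0\lesssim n^\kappa$. By Proposition~\ref{prop:static}, $C^{\CAAR}$ has order $n^\kappa$, and $\ell\lesssim\log n$.

\emph{Step 5: the dynamic cost.}
Let $0\ne d\in S(1)-S(1)$, and now write $y_m:=d_m/\psi_m$. Applying \eqref{eq:Rlow} to both endpoints gives
\[
|y_M|\le8n\psi_M,\qquad |\alpha^m\cdot y|\le8n\psi_m\quad(m<M).
\]
Put $x_m:=y_m-y_{m+1}$, with $y_{M+1}:=0$. Summation by parts and (c) give
\[
\alpha^m\cdot y=\sum_{k\le m}(\alpha_1^m+\dots+\alpha_k^m)\,x_k.
\]
The coefficient of $x_m$ is at least $1/2$, and the others are at most $M$ in absolute value. Since $\psi$ is increasing, induction gives $|x_m|\lesssim n\psi_m$ for every $m$.

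Let $k$ maximize $|x_k|$. Then $|y_m|\le M|x_k|$ for every $m$, so $\sum_m\mu_md_m^2\lesssim x_k^2$. One of $|y_k|$ and $|y_{k+1}|$ is at least $|x_k|/2$, so $\|d\|_\infty\ge\psi_k|x_k|/2$. Therefore
\[
Q(d)\lesssim|x_k|/\psi_k\lesssim n.
\]
Thus $w(1)\lesssim n$, and Lemma~\ref{lem:scale} gives $\Delta\lesssim n$. Since $F\le1$, Theorem~\ref{thm:main} yields $C^{\dyn}\lesssim n\log n$.
\end{proof}

\end{document}
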